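# A short convergence proof for inexact proximal point and augmented Lagrangian algorithms in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Iusem and Gárciga Otero for the inexact proximal point method with Bregman projections in a reflexive Banach space. The hypotheses are theirs. The operator is maximal monotone and has a zero, and the regularization parameters are bounded. The regularizing function is finite and has bounded Bregman level sets; on bounded sets it is uniformly totally convex and has a uniformly continuous derivative. Then the iterates are bounded and their weak accumulation points are zeroes. The whole sequence converges weakly if the derivative is also weakly sequentially continuous. The proof rests on a one-step inequality which bounds the residual in terms of the length of the projection step, and it remains valid under a larger error tolerance. We also prove, under the original hypotheses, the companion theorems on the extragradient variant and on the two augmented Lagrangian methods for $\mathcal L^p$-constrained convex problems.

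**Keywords:** proximal point method, Bregman projection, relative error, monotone operator, augmented Lagrangian.

## 1 Introduction

Let $B$ be a real reflexive Banach space and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. Given a convex differentiable function $f$ and a bounded sequence of positive parameters $\lambda_k$, the Proximal Point method looks for a zero of $T$ by solving successively

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}).\tag{1}$$

See [14] for quadratic $f$ in Hilbert spaces and [4] for Banach spaces.

Solodov and Svaiter showed that a fixed relative error in (1) is harmless if a correction follows. One computes an approximate solution $\tilde x^k$ and a vector $v^k\in T(\tilde x^k)$. Then one either projects $x^k$ onto the hyperplane through $\tilde x^k$ with normal $v^k$ [15], or takes an extragradient step along $v^k$ [16]. Iusem and Gárciga Otero [8] carried both schemes to Banach spaces (Algorithms I and II below) and derived two augmented Lagrangian methods from them (Algorithms III and IV). The principal result of [8] is its Theorem 2, the convergence of Algorithm I.

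For Algorithm I, a standard argument shows that $\{x^k\}$ is bounded and that $x^{k+1}-x^k\to0$. The difficulty is to deduce that $v^k\to0$ and $\tilde x^k-x^k\to0$. The convexity and smoothness hypotheses on $f$ concern bounded sets, and no bound on $\{\tilde x^k\}$ is known at that stage. In [8] the deduction is a chain of nine limits, running from (34) to (43) there. It needs a preliminary bound on the scaled errors, obtained from Proposition 4 of [8]. It also needs a sequential consistency property of the Bregman distance with a possibly unbounded second argument, imported from the proof of Theorem 2.4 in [16].

We mention next some related work. In Hilbert spaces, the explicit projection formula bounds the residual by a multiple of the step length [15]. The later frameworks of Bùi and Combettes [2, Theorem 4.2] and of Marcavillaca and Roldán [9, Theorem 3.5] are also hilbertian. They either assume the required decay of the residual or obtain it for strongly monotone Lipschitz kernels, and $f'$ need have neither property. Combettes and Nguyen [7] work in reflexive spaces, but with exact resolvents and a different, Haugazeau-type, iteration. Reem and Reich [12] study the existence of inexact iterates, and [3] is a general reference. Our comparison is with the proof in [8], the simplest one known to us in this generality.

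In this paper the chain of limits is replaced by the inequality

$$\frac{\|v^k\|}{2\lambda_k}\ \le\ \|f'(x^k)-f'(\tilde x^k)\|\ \le\ 3\sup_{\|d\|\le3\|x^{k+1}-x^k\|}\|f'(x^k+d)-f'(x^k)\|.\tag{2}$$

It holds at every step and takes a few lines to prove. Its right-hand side involves $f'$ only near $x^k$, so it tends to zero by uniform continuity, wherever $\tilde x^k$ may lie. Both required limits follow at once, and neither of the two auxiliary results above is needed.

The plan of controlling the residual by the step length comes from [15], and the convexity inequality behind (2) is classical. The contribution is estimate (2) and the resulting proof, which is complete in Sections 2 and 3.1. Section 3.2 treats Algorithm II by the argument of [16] and [8], for which no novelty is claimed. Sections 4 and 5 treat Algorithms III and IV, without appeal to the maximal monotonicity of the saddle-point operator. Theorems 1, 2 and 3 below contain Theorems 2, 3 and 6 of [8], respectively. No result of [8] is assumed.

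## 2 On the regularizing functions

The norms of $B$ and $B^*$ are both written $\|\cdot\|$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $\mathcal F$ be the family of lower semicontinuous, strictly convex functions $f:B\to\mathbb R\cup\{\infty\}$ which are Gâteaux differentiable on $U=\operatorname{int}(\operatorname{dom}f)\neq\emptyset$. For $x\in U$, the Bregman distance and the modulus of total convexity are

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D_f(y,x).$$

We keep the labels of [8] for the hypotheses.

**H1:** For each $x\in\operatorname{dom}f$, the function $D_f(x,\cdot)$ has bounded sublevel sets.

**H2:** $\inf_{x\in C}\nu_f(x,t)>0$ whenever $t>0$ and $C\subset U$ is bounded.

**H3:** $f'$ is uniformly continuous on each bounded subset of $U$.

**H4:** $f'$ maps $U$ onto $B^*$.

**H5:** If $x^k\rightharpoonup x$, with $x^k,x\in U$, then $f'(x^k)\rightharpoonup f'(x)$.

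By strict convexity, $D_f(y,x)>0$ for $y\ne x$. For $x,y\in U$ and $z\in\operatorname{dom} f$, expanding the definition gives the three-point identity [6]

$$D_f(z,y)=D_f(z,x)+D_f(x,y)+\langle f'(x)-f'(y),z-x\rangle.\tag{3}$$

The case $z=y$ reads

$$D_f(y,x)+D_f(x,y)=\langle f'(x)-f'(y),x-y\rangle\le\|f'(x)-f'(y)\|\,\|x-y\|.\tag{4}$$

Since $D_f(\cdot,x)$ is convex and vanishes at $x$, we also have

$$D_f(y,x)\ge\frac{\|y-x\|}{t}\,\nu_f(x,t)\qquad\text{if }0<t\le\|y-x\|.\tag{5}$$

We need two elementary lemmas. For (5) and the first lemma, compare [5, Proposition 1.2.2 and Lemma 2.1.2].

**Lemma 1.** *Let $f\in\mathcal F$ satisfy H2, and let $\{x^k\},\{y^k\}\subset U$ with $\{x^k\}$ bounded. If $D_f(y^k,x^k)\to0$, or if $f'(y^k)-f'(x^k)\to0$, then $y^k-x^k\to0$.*

*Proof.* Fix $t>0$ and put $c=\inf_k\nu_f(x^k,t)>0$. If $\|y^k-x^k\|\ge t$, then (5) and (4) give $D_f(y^k,x^k)\ge c$ and $\|f'(y^k)-f'(x^k)\|\ge c/t$. Under either hypothesis, this happens for only finitely many $k$. □

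When $\operatorname{dom}f=B$, define

$$\theta_f(x,t)=\sup_{\|d\|\le t}\|f'(x+d)-f'(x)\|.$$

Under H3, $\theta_f(x,t)\to0$ as $t\to0$, uniformly for $x$ in a bounded set. The next lemma is the estimate underlying Šmulian's differentiability criterion. Its counterpart for Lipschitz gradients is [10, Theorem 2.1.5].

**Lemma 2.** *Let $f\in\mathcal F$ with $\operatorname{dom}f=B$. For all $x,y\in B$ and $t>0$,*

$$\|f'(x)-f'(y)\|\le\theta_f(x,t)+\frac{D_f(x,y)}{t}.$$

*Proof.* Let $\|d\|\le t$. Apply (3) with $z=x-d$, and use $D_f(z,y)\ge0$ and then (4):

$$\langle f'(x)-f'(y),d\rangle\le D_f(x-d,x)+D_f(x,y)\le t\,\theta_f(x,t)+D_f(x,y).$$

Take the supremum over $d$ and divide by $t$. □

## 3 The inexact Proximal Point methods

Throughout this section $\{\lambda_k\}\subset(0,\bar\lambda]$, and $T:B\to\mathcal P(B^*)$ is a monotone operator with the following property.

**(C)** If $v^k\in T(u^k)$, $u^k\rightharpoonup u$ and $v^k\to0$, then $0\in T(u)$.

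Every maximal monotone operator satisfies (C). Indeed, for all $w\in T(y)$ we get $\langle w,y-u\rangle=\lim_k\langle w-v^k,y-u^k\rangle\ge0$, and maximality gives $0\in T(u)$.

The first method of [8] takes $\sigma\in[0,1]$ and $f\in\mathcal F$ with $\operatorname{dom}f=B$.

**Algorithm I (correction by Bregman projection)**

1. Start from any $x^0\in B$.

2. Given $x^k$, find $\tilde x^k\in B$ and $e^k\in B^*$ with
$$v^k:=\lambda_k[f'(x^k)-f'(\tilde x^k)]-e^k\in T(\tilde x^k),\tag{6}$$
$$\|e^k\|\le\sigma\lambda_k\begin{cases}D_f(\tilde x^k,x^k)&\text{if }\|x^k-\tilde x^k\|<1,\\ \nu_f(x^k,1)&\text{if }\|x^k-\tilde x^k\|\ge1.\end{cases}\tag{7}$$

3. Stop if $v^k=0$ or $\tilde x^k=x^k$. Otherwise let $x^{k+1}$ minimize $D_f(\cdot,x^k)$ over $H_k=\{x\in B:\langle v^k,x-\tilde x^k\rangle=0\}$.

The second method takes $\sigma\in[0,1)$ and $f\in\mathcal F$ satisfying H4, with $\operatorname{dom}T\subset U$. We express it through $v^k$, whereas [8] uses the error $v^k-\lambda_k[f'(x^k)-f'(\tilde x^k)]$.

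**Algorithm II (correction by an extragradient step)**

1. Start from any $x^0\in U$.

2. Given $x^k$, find $\tilde x^k\in B$ and $v^k\in T(\tilde x^k)$ such that the point
$$x^{k+1}=(f')^{-1}\big[f'(x^k)-\lambda_k^{-1}v^k\big]\tag{8}$$
satisfies
$$D_f(\tilde x^k,x^{k+1})\le\sigma D_f(\tilde x^k,x^k).\tag{9}$$

3. Stop if $\tilde x^k=x^k$. Otherwise continue from $x^{k+1}$.

In both methods $\tilde x^k=x^k$ forces $v^k=0$, so a run that stops has found a zero of $T$. The theorems therefore concern an arbitrary infinite run. Solvability of the subproblems is a separate matter, which the proofs do not use. For maximal monotone $T$, step 2 can be performed under H4 [4, Corollary 3.1]. Under H2 the projection exists, because (5) makes $D_f(\cdot,x^k)$ coercive.

### 3.1 Convergence analysis of Algorithm I

The following proposition concerns a single step and uses none of H1–H5. Its first item is (2).

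**Proposition 1.** *Suppose that Algorithm I produces $x^{k+1}$ from $x^k$. Put $w^k=f'(x^k)-f'(\tilde x^k)$ and $\delta_k=\|x^{k+1}-x^k\|$. Then*

*i) $\|v^k\|\le2\lambda_k\|w^k\|$ and $\|w^k\|\le3\,\theta_f(x^k,3\delta_k)$;*

*ii) $D_f(\bar x,x^{k+1})+D_f(x^{k+1},x^k)\le D_f(\bar x,x^k)$ for every $\bar x\in T^{-1}(0)$.*

*Proof.* Drop the index $k$ and write $x^+$ for $x^{k+1}$. Both cases of (7) imply

$$\|e\|\,\|x-\tilde x\|\le\lambda D_f(\tilde x,x),\tag{10}$$

the second one by (5) with $t=1$. Since $\tilde x\ne x$, (10) and (4) give $\|e\|\le\lambda\|w\|$. Hence $v=\lambda w-e$ satisfies $\|v\|\le2\lambda\|w\|$. Using (4), (10) and $x^+\in H_k$, we get

$$0<\lambda D_f(x,\tilde x)=\lambda\langle w,x-\tilde x\rangle-\lambda D_f(\tilde x,x)\le\langle v,x-\tilde x\rangle=\langle v,x-x^+\rangle\le2\lambda\delta\|w\|.\tag{11}$$

Thus $\delta>0$, and Lemma 2 with $y=\tilde x$ and $t=3\delta$ yields

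$$\|w\|\le\theta_f(x,3\delta)+\tfrac23\|w\|.$$

This proves (i).

Since $x^+$ minimizes $D_f(\cdot,x)$ over $H_k$, the derivative $f'(x^+)-f'(x)$ vanishes on $\ker v$. So $f'(x)-f'(x^+)=\tau v$ for some real $\tau$. Pairing with $x-x^+$ and using (4) and (11), we see that $\tau\ge0$. By (3) and the monotonicity of $T$,

$$D_f(\bar x,x)-D_f(\bar x,x^+)-D_f(x^+,x)=\tau\langle v,x^+-\bar x\rangle=\tau\langle v,\tilde x-\bar x\rangle\ge0,$$

which is (ii). □

We can now prove the main theorem.

**Theorem 1.** *Let $T$ be maximal monotone, or more generally monotone with property (C), and suppose that $T$ has a zero. Let $f\in\mathcal F$ satisfy $\operatorname{dom}f=B$ and H1–H3, and let $\{\lambda_k\}\subset(0,\bar\lambda]$. If $\{x^k\}$ is an infinite sequence generated by Algorithm I, then*

*i) $\{x^k\}$ is bounded, it has weak accumulation points, and each of them is a zero of $T$;*

*ii) if H5 holds as well, $\{x^k\}$ converges weakly to a zero of $T$.*

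*Proof.* By Proposition 1(ii), $\{D_f(\bar x,x^k)\}$ is nonincreasing for every zero $\bar x$, and $D_f(x^{k+1},x^k)\to0$. So $\{x^k\}$ is bounded by H1, and it has weak accumulation points by reflexivity. Lemma 1 gives $\delta_k\to0$.

By Proposition 1(i) and H3, $w^k\to0$ and $v^k\to0$. Lemma 1 then gives $\tilde x^k-x^k\to0$. If a subsequence of $\{x^k\}$ converges weakly, the corresponding subsequence of $\{\tilde x^k\}$ has the same weak limit, which is a zero by (C). This proves (i).

For (ii) we use the usual Opial-type argument [11], as in [8]. Let $\bar x$ and $\hat x$ be weak accumulation points. Both are zeroes, so

$$D_f(\bar x,x^k)-D_f(\hat x,x^k)=f(\bar x)-f(\hat x)-\langle f'(x^k),\bar x-\hat x\rangle$$

converges. Computing the limit by H5 along subsequences tending weakly to $\bar x$ and to $\hat x$, we obtain $\langle f'(\bar x)-f'(\hat x),\bar x-\hat x\rangle=0$. By (4), $\bar x=\hat x$. A bounded sequence in a reflexive space with only one weak accumulation point converges weakly. □

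**Remark.** The criterion (7) was used only through (10), which appears in [8, Lemma 2] as a consequence of (7). Hence Theorem 1 remains true when (10) itself is the error criterion. (To keep the stopping rule valid, one should still require $e^k=0$ when $\tilde x^k=x^k$.) For $f=\frac12\|\cdot\|^2$ in a Hilbert space, (7) and (10) read, respectively,

$$\|e^k\|\le\tfrac12\sigma\lambda_k\min\{\|x^k-\tilde x^k\|^2,1\}\qquad\text{and}\qquad\|e^k\|\le\tfrac12\lambda_k\|x^k-\tilde x^k\|.$$

The second tolerance is linear in $\|x^k-\tilde x^k\|$, like the one in [15].

### 3.2 Convergence analysis of Algorithm II

**Theorem 2.** *Let $T$ and $\{\lambda_k\}$ be as in Theorem 1, and let $f\in\mathcal F$ satisfy H1–H4 and $\operatorname{dom}T\subset U$. Then conclusions (i) and (ii) of Theorem 1 hold for every infinite sequence generated by Algorithm II.*

*Proof.* Let $\bar x$ be a zero of $T$. By (8), the function $D_f(\cdot,x^k)-D_f(\cdot,x^{k+1})$ is affine on $\operatorname{dom}f$, with linear part $-\lambda_k^{-1}v^k$. Since $\langle v^k,\tilde x^k-\bar x\rangle\ge0$, its value at $\bar x$ is at least its value at $\tilde x^k$. With (9), this gives

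$$D_f(\bar x,x^k)-D_f(\bar x,x^{k+1})\ge(1-\sigma)D_f(\tilde x^k,x^k).$$

Thus $\{D_f(\bar x,x^k)\}$ is nonincreasing, $\{x^k\}$ is bounded by H1, and $D_f(\tilde x^k,x^k)\to0$. By (9), also $D_f(\tilde x^k,x^{k+1})\to0$. Lemma 1 gives $\tilde x^k-x^k\to0$ and $\tilde x^k-x^{k+1}\to0$. Therefore $v^k=\lambda_k[f'(x^k)-f'(x^{k+1})]\to0$ by H3. Now (i) follows from (C). The proof of (ii) is unchanged, since the zeroes of $T$ lie in $U$. □

## 4 Augmented Lagrangians for $\mathcal L^p$-constrained convex problems

Let $(\Omega,\mathcal A,\mu)$ be a measure space, $1<p<\infty$ and $q=p/(p-1)$. Let $g:B\to\mathbb R$ and $G(\omega,\cdot):B\to\mathbb R$, for $\omega\in\Omega$, be convex and Fréchet differentiable. Assume that, for each $x\in B$, the function $G(x):=G(\cdot,x)$ belongs to $\mathcal L^p$ and $G'_x(\cdot,x)$ is Bochner $p$-integrable. For $y\in\mathcal L^q$, put

$$L(x,y)=g(x)+\langle G(x),y\rangle,\qquad L'_x(x,y)=g'(x)+\int_\Omega G'_x(\omega,x)y(\omega)\,d\mu(\omega),$$

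and $\Phi(y)=\inf_{x\in B}L(x,y)$. Let $\mathcal L^q_+$ be the nonnegative cone, and let $K=B\times\mathcal L^q_+$. The primal and dual problems are

$$(P)\quad\min\{g(x):G(x)\le0\text{ a.e.}\},\qquad\qquad(D)\quad\max\{\Phi(y):y\in\mathcal L^q_+\}.$$

A pair $(x,y)$ is *optimal* if $x$ solves (P) and $y$ solves (D). A *KKT-pair* is a pair $(x,y)\in K$ with $G(x)\le0$ a.e., $\langle G(x),y\rangle=0$ and $L'_x(x,y)=0$. The space $B\times\mathcal L^q$ carries the sum norm.

Integrating the gradient inequality for $G(\omega,\cdot)$ against $y$ and adding the one for $g$, we get

$$L(a,y)\ge L(x,y)+\langle L'_x(x,y),a-x\rangle\qquad(a,x\in B,\ y\in\mathcal L^q_+).\tag{12}$$

We use Rockafellar's saddle-point operator [13] in variational form. It is empty outside $K$. For $(x,y)\in K$, we let $v\in T_L(x,y)$ mean that

$$\langle v,(x,y)-(a,b)\rangle\ge L(x,b)-L(a,y)\qquad\text{for all }(a,b)\in K.\tag{13}$$

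**Proposition 2.** *The operator $T_L$ is monotone and satisfies (C). Every KKT-pair is a zero of $T_L$, and every zero of $T_L$ is an optimal pair.*

*Proof.* Write (13) at two points of the graph, each tested at the other, and add. The right-hand sides cancel, which gives monotonicity. By (12), the right-hand side of (13) is weakly lower semicontinuous in $(x,y)$. Since $K$ is weakly closed, (C) follows by passing to the limit in (13).

A KKT-pair $(x,y)$ satisfies $L(x,b)\le g(x)=L(x,y)\le L(a,y)$ for all $(a,b)\in K$, by (12). So it is a zero.

Finally, let $0\in T_L(x,y)$. Put $G(x)^+=\max\{G(x),0\}$ and take $b=t\,(G(x)^+)^{p-1}$ in (13). This gives

$$g(x)+t\|G(x)^+\|_p^p\le\Phi(y)<\infty\qquad\text{for all }t\ge0.$$

Hence $x$ is feasible and $g(x)\le\Phi(y)$. Since $\Phi(b)\le L(a,b)\le g(a)$ for all feasible $a$ and $b$, the pair $(x,y)$ is optimal. □

Fix $r\in(1,\infty)$ and $s=r/(r-1)$. Given $f\in\mathcal F$ with $\operatorname{dom}f=B$, put

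$$h(y)=\tfrac1r\|y\|_q^r,\qquad F(x,y)=f(x)+h(y).$$

The function $h$ is strictly convex and differentiable, and $h':\mathcal L^q\to\mathcal L^p$ is a bijection, with

$$h'(y)=\|y\|_q^{r-q}|y|^{q-1}\operatorname{sgn}y,\qquad(h')^{-1}(m)=\|m\|_p^{s-p}|m|^{p-1}\operatorname{sgn}m.\tag{14}$$

Both maps vanish at $0$. We use Mazur's classical theorem [1, Theorem 9.1]: the map $y\mapsto|y|^{q-1}\operatorname{sgn}y$, from the unit sphere of $\mathcal L^q$ onto that of $\mathcal L^p$, is uniformly continuous and has a uniformly continuous inverse.

**Proposition 3.** *If $f$ satisfies H1–H4, so does $F$. If $f$ satisfies H5, so does $F$ in each of the following cases: (a) $\Omega$ is countable and $r=q$; (b) $p=q=r=2$.*

*Proof.* Consider $h$ first. The maps in (14) are the homogeneous extensions of Mazur's map and of its inverse, of positive degrees $r-1$ and $s-1$. They are therefore bounded and uniformly continuous on bounded sets. This gives H3 and H4. Property H1 follows from

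$$D_h(u,y)\ge\tfrac1s\|y\|_q^r-\|u\|_q\|y\|_q^{r-1}.$$

For H2, fix $t>0$, let $y$ range over a bounded set, and let $\|u-y\|_q=t$. Uniform continuity of $(h')^{-1}$ gives $c>0$ with $\|h'(u)-h'(y)\|_p\ge2c$ for all such pairs. By H3 there is $\tau>0$ with $\theta_h(u,\tau)\le c$ for all such $u$. Lemma 2 gives $D_h(u,y)\ge c\tau$.

In case (b), $h'$ is the identity. In case (a), $\mathcal L^q$ and $\mathcal L^p$ are weighted sequence spaces, in which a sequence converges weakly exactly when it is bounded and converges coordinatewise. The map $h'(y)=|y|^{q-1}\operatorname{sgn}y$ preserves both properties. So $h$ satisfies H5 in both cases.

Since $D_F=D_f+D_h$ and $F'=(f',h')$, properties H1, H3, H4 and H5 pass to $F$ componentwise. For H2, one component of a vector of norm $t$ has norm at least $t/2$. Hence (5) gives $\nu_F((x,y),t)\ge\min\{\nu_f(x,t/2),\nu_h(y,t/2)\}$. □

For $(x,y,\rho)\in B\times\mathcal L^q\times(0,\infty)$, let $M(x,y,\rho)=h'(y)+\rho^{-1}G(x)$, $M^+=\max\{M,0\}$ and $M^-=\min\{M,0\}$. Define

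$$\bar L(x,y,\rho)=g(x)+\frac\rho s\|M^+(x,y,\rho)\|_p^s,\qquad Q(x,y,\rho)=(h')^{-1}\big(M^+(x,y,\rho)\big),$$

$$V(x,y,\rho)=\big(\bar L'_x(x,y,\rho),\,-G(x)+\rho M^-(x,y,\rho)\big).$$

Here $\bar L$ is the augmented Lagrangian, and Lemma 3 below shows that its derivative $\bar L'_x$ exists. Given $z^k=(x^k,y^k)$ and a trial point $\tilde x^k$, write

$$\tilde y^k=Q(\tilde x^k,y^k,\lambda_k),\qquad\tilde z^k=(\tilde x^k,\tilde y^k),\qquad v^k=V(\tilde x^k,y^k,\lambda_k).$$

In this notation, the two methods of [8] are as follows.

**Algorithm III**

1. Take $z^0\in B\times\mathcal L^q$ and $\sigma\in[0,1]$.

2. Given $z^k$, find $\tilde x^k\in B$ with
$$\big\|\bar L'_x(\tilde x^k,y^k,\lambda_k)+\lambda_k[f'(\tilde x^k)-f'(x^k)]\big\|\le\sigma\lambda_k\begin{cases}D_F(\tilde z^k,z^k)&\text{if }\|z^k-\tilde z^k\|<1,\\ \nu_F(z^k,1)&\text{if }\|z^k-\tilde z^k\|\ge1.\end{cases}\tag{15}$$

3. Stop if $v^k=0$ or $\tilde z^k=z^k$. Otherwise let $z^{k+1}$ minimize $D_F(\cdot,z^k)$ over $\{z:\langle v^k,z-\tilde z^k\rangle=0\}$.

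**Algorithm IV**

1. Take $z^0\in K$ and $\sigma\in[0,1)$.

2. Given $z^k$, find $\tilde x^k\in B$ with
$$D_f\big(\tilde x^k,(f')^{-1}[f'(x^k)-\lambda_k^{-1}\bar L'_x(\tilde x^k,y^k,\lambda_k)]\big)\le\sigma D_F(\tilde z^k,z^k).\tag{16}$$

3. Stop if $\tilde z^k=z^k$. Otherwise put $y^{k+1}=\tilde y^k$ and $x^{k+1}=(f')^{-1}[f'(x^k)-\lambda_k^{-1}L'_x(\tilde x^k,\tilde y^k)]$.

The next lemma collects the computations corresponding to [8, Lemma 5].

**Lemma 3.** *Let $(x,y,\rho)\in B\times\mathcal L^q\times(0,\infty)$ and $u=Q(x,y,\rho)$. Then*

$$V(x,y,\rho)=\big(L'_x(x,u),\,\rho[h'(y)-h'(u)]\big)\in T_L(x,u).$$

*Proof.* The second components agree, because $G(x)=\rho[M^++M^--h'(y)]$ and $h'(u)=M^+$.

For the first components, let $\varphi(m)=\frac1s\|m^+\|_p^s$ on $\mathcal L^p$. Its Gâteaux derivative is $(h')^{-1}(m^+)$. This follows by differentiation under the integral sign if $m^+\ne0$, and from $0\le\varphi(m+n)\le\frac1s\|n\|_p^s$ if $m^+=0$. The derivative is continuous, so it is a Fréchet derivative.

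For $d\in B$ and $0<|t|\le1$, convexity places $[G(x+td)-G(x)]/t$ between $G(x)-G(x-d)$ and $G(x+d)-G(x)$. By dominated convergence, this quotient tends in $\mathcal L^p$ to $\langle G'_x(\cdot,x),d\rangle$ as $t\to0$. The chain rule applied to $\bar L=g+\rho\,\varphi\circ M$ now gives $\bar L'_x(x,y,\rho)=L'_x(x,u)$.

Finally, $u\ge0$ and $\langle M^-,u\rangle=0$ by (14). For $(a,b)\in K$ we have $\langle M^-,b\rangle\le0$, and so, by (12),

$$\begin{aligned}\langle V(x,y,\rho),(x,u)-(a,b)\rangle&\ge\langle L'_x(x,u),x-a\rangle+\langle G(x),b-u\rangle\\&\ge[L(x,u)-L(a,u)]+[L(x,b)-L(x,u)].\end{aligned}$$

This is (13) at the point $(x,u)$. □

## 5 Convergence analysis of Algorithms III and IV

**Theorem 3.** *In the setting of Section 4, suppose that a KKT-pair exists. Let $f\in\mathcal F$ satisfy $\operatorname{dom}f=B$ and H1–H4, and let $\{\lambda_k\}\subset(0,\bar\lambda]$. If $\{z^k\}$ is an infinite sequence generated by Algorithm III or IV, then*

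*i) $\{z^k\}$ is bounded, and each of its weak accumulation points is an optimal pair;*

*ii) if $f$ also satisfies H5, and either $\Omega$ is countable and $r=q$, or $p=q=r=2$, then $\{z^k\}$ converges weakly to an optimal pair.*

*Proof.* By Propositions 2 and 3, the operator $T_L$ and the function $F$ satisfy the hypotheses of Theorems 1 and 2 in the reflexive space $B\times\mathcal L^q$, and the zeroes of $T_L$ are optimal pairs. It remains to identify the algorithms. By Lemma 3,

$$v^k=\big(L'_x(\tilde x^k,\tilde y^k),\,\lambda_k[h'(y^k)-h'(\tilde y^k)]\big)\in T_L(\tilde z^k).$$

For Algorithm III, put $e^k=\lambda_k[F'(z^k)-F'(\tilde z^k)]-v^k$. Its second component vanishes, so $\|e^k\|$ equals the left-hand side of (15). Thus (6) and (7) hold for $T_L$ and $F$, and Theorem 1 applies.

For Algorithm IV, step 3 says that $F'(z^{k+1})=F'(z^k)-\lambda_k^{-1}v^k$, which is (8). Since $y^{k+1}=\tilde y^k$, we have $D_F(\tilde z^k,z^{k+1})=D_f(\tilde x^k,x^{k+1})$. Thus (16) is (9), and Theorem 2 applies. □
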